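\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\begin{center}
{\Large Ridesharing of Personal Vehicles on a Single Road:\\[1mm]
Time Windows Force an Approximation Ratio\\[1mm] Linear in the Capacity}
\vskip 0.1in
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
In the ridesharing problem of Gu, Liang and Zhang, each traveler either drives or rides with another, and one minimizes the number of drivers or their total distance. Stop limits, detours and time windows are each known to rule out a constant approximation ratio on trees with a common destination, if vehicle capacities may grow with the input. We study the same networks when capacities are at most a fixed number $K$, and find that time windows differ sharply from the other two requirements.
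There is an absolute constant $c>0$ such that, for every fixed $K\ge2$, both objectives are NP-hard to approximate within $1+cK$ when travelers have individual time windows. This holds on a single road that ends at the common destination, with no detours and no stop limits. On such a road with all capacities in $[k,K]$, the best polynomial-time ratio is $\Theta\big(\frac{K+1}{k+1}\big)$ unless $\mathrm{P}=\mathrm{NP}$.
In contrast, if all travelers share one time window and one destination, then on every tree both objectives have a quasi-polynomial time approximation scheme for fixed $K$, with arbitrary detour and stop limits.

\section{Introduction}

Commuters who head for the same place at about the same time can share their cars. To take as many cars as possible off the road, a coordinator must decide who drives and who rides with whom. Each participant has a limited number of seats and a time window, and accepts only a limited detour and a limited number of stops. Gu, Liang and Zhang \cite{GLZ16,GLZ19,GLZ20} asked which of these requirements make the decision difficult. They considered two objectives, the number of drivers and the total distance of the drivers, and isolated five conditions.
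\begin{itemize}
\item[(1)] The trips have a common destination (or, symmetrically, a common source).
\item[(2)] No driver makes a detour.
\item[(3)] Every trip has one preferred path.
\item[(4)] Every driver accepts at least as many stops as the vehicle has passenger seats.
\item[(5)] The trips have a common earliest departure time and a common latest arrival time.
\end{itemize}
If all five hold and the serve relation is transitive, both problems can be solved in polynomial time \cite{GLZ19}. If one of Conditions (2)--(5) is dropped, no constant ratio is achievable unless $\mathrm P=\mathrm{NP}$ \cite{GLZ20}. Let $K$ be the largest capacity. The ratio $K+1$ is obtained by letting everybody drive. When only Condition (4) is dropped, the paper \cite{GLZ20} achieves $\frac{K+2}{2}$ for the number of drivers, in one of its algorithms by adapting the local search of Kutiel and Rawitz \cite{KR17}. It closes by asking for approximation algorithms in the other hard cases, including those where several conditions fail together. Later work of Gu and Liang \cite{GL23a,GL23b} treats models with public transit or profit constraints.

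The lower bounds of \cite{GLZ20} for Conditions (2), (4) and (5) are proved on trees with a common destination. They encode the numbers of a 3-partition instance in vehicles whose capacities grow with the input. A personal vehicle has a handful of seats, and for a fixed $K$ these reductions give no hardness. They also treat stop limits and time windows in the same way. So they leave open whether any of the requirements is a real obstacle for cars, and whether the ratio has to grow linearly with $K$.

We answer both questions for trees with a common destination. By a \emph{single road} we mean a path with the destination at one end. Our results are as follows.
\begin{enumerate}
\item There is an absolute constant $c>0$ such that, for every fixed $K\ge2$, it is NP-hard to approximate either objective within $1+cK$ on a single road under Conditions (1)--(4) (Theorem~\ref{thm-main}). Thus no polynomial-time algorithm improves on letting everybody drive by more than a constant factor in the worst case, unless $\mathrm P=\mathrm{NP}$. Two passenger seats already exclude a PTAS, whereas $K=1$ is a matching problem.
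\item On a single road under Conditions (1)--(4), with all capacities in $[k,K]$, the best polynomial-time ratio for either objective is $\Theta\big(\frac{K+1}{k+1}\big)$ unless $\mathrm P=\mathrm{NP}$ (Theorems~\ref{thm-main} and~\ref{thm-road}). The difficulty therefore comes from the differences between the vehicles.
\item On trees with a common destination and under Condition (5), both objectives can be approximated within $1+\varepsilon$ in time $M^{\mathrm{poly}(K,\log M,1/\varepsilon)}$, where $M$ is the input size. Conditions (2) and (4) may fail together, and all limits are respected exactly (Theorem~\ref{thm-tree}).
\end{enumerate}
Condition (3) always holds on a tree. For fixed $K\ge 2$, trees and a common destination, we obtain a dichotomy: a variant has a quasi-polynomial time approximation scheme exactly when it keeps Condition (5), unless NP has quasi-polynomial time algorithms (Corollary~\ref{cor-dich}). The constant $c$ that we obtain is very small, and we do not determine its best value.

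\paragraph{Method and related work.}
A single road leaves little room for a reduction, since a long time window meets every window that lies inside it. We use the positions of the sources to keep the trips of a \emph{nested} family of windows from interfering with one another. Riders, small vehicles and large vehicles give three such families, which behave like the three pages of a book embedding. Maack and Jansen \cite{MJ20} overcome a similar obstacle in scheduling with interval restrictions by means of job sizes. Our routing through three pages follows the layouts of Kannan \cite{Kan85} and of Dujmovi\'c, Sidiropoulos and Wood \cite{DSW16}.

To lose only a constant factor in the routing, we need a hard gap problem whose incidences are covered by a constant number of increasing maps. We derive one from the PCP theorem and the monotone expanders of Bourgain and Yehudayoff \cite{BY13}. The ingredients are low-degree extensions \cite{BFLS91}, composition with assignment testers \cite{BGHSV06,DR06}, and expander replacement \cite{PY91}, whose monotone form is related to the replacement product in \cite{DW10}. PCPs on other structured graphs appear in \cite{DM11}. Constant-degree polynomials serve as the last level of a composition in \cite{ABSSW25}.

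The approximation scheme applies linear grouping \cite{FL81} at every level of a tree decomposition, as Jayaprakash and Salavatipour \cite{JS22} do for capacitated vehicle routing.

\medskip
Section~\ref{sec-pre} fixes the model. Section~\ref{sec-gap} constructs the gap problem, and Section~\ref{sec-hard} reduces it to ridesharing. Sections~\ref{sec-road} and~\ref{sec-tree} contain the algorithms, and Section~\ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}

An instance consists of a road network $G$ with non-negative edge lengths and a set $R$ of $l$ trips. Throughout, $G$ is a tree and all trips have the destination $D$. Trip $i$ has the parameters in Table~\ref{tab-par}. As in the reductions of \cite{GLZ20}, travel time equals distance and boarding takes no time. Every trip is feasible on its own.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}\hline
$s_i$, $x_i$ & source, and its distance from $D$\\
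$n_i$ & number of passenger seats (capacity), $0\le n_i\le K$\\
$d_i$ & largest amount by which the route of driver $i$ may exceed $x_i$\\
$\delta_i$ & largest number of pick-up locations, other than $s_i$, that driver $i$ accepts\\
$\alpha_i$, $\beta_i$ & earliest departure time and latest arrival time\\ \hline
\end{tabular}
\caption{Parameters of trip $i$.}\label{tab-par}
\end{table}

A solution partitions $R$ into \emph{cars}. A car $J$ has a \emph{driver} $i\in J$, who \emph{serves} $J$: the driver starts at $s_i$, collects the at most $n_i$ other members at their sources and takes them to $D$. The route must respect $d_i$, $\delta_i$ and the times of all members. Seats are not reused. We minimize either the number of cars or the total length of their routes. Condition (2) says $d_i=0$ for all $i$, and Condition (4) says $\delta_i\ge n_i$ for all $i$.

The \emph{window} of trip $i$ is the interval $[\alpha_i+x_i,\beta_i]$ of its possible arrival times.

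\begin{lemma}\label{lem-road}
On a single road under Conditions (1)--(4), trip $i$ can serve a set $J\ni i$ if and only if $|J|\le n_i+1$, $x_j\le x_i$ for all $j\in J$, and the windows of $J$ have a common point.
\end{lemma}
\begin{proof}
Without detours, $i$ passes exactly the sources with $x_j\le x_i$. The arrival time of the car lies in the window of every member. Conversely, let $t$ be a common point. If $i$ leaves at time $t-x_i$ and never waits, it meets $j$ at time $t-x_j\ge\alpha_j$ and arrives at time $t\le\beta_j$.
\end{proof}

For $K=1$ a solution is a matching on the trips. A maximum weight matching, with the saving of each pair as its weight, solves both problems.

\section{A gap problem with monotone occurrences}\label{sec-gap}

A \emph{constraint system} has an ordered list of Boolean variables and an ordered list of constraints. Each constraint is a predicate applied to a tuple of variables, and an \emph{occurrence} is a position in one of these tuples. A \emph{1-in-3 formula} is a system in which each constraint, called a clause, requires exactly one of three literals to be true.

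\begin{definition}
A system is \emph{$\Delta$-monotone} if its occurrences are colored with $\Delta$ colors so that, of any two occurrences of one color, one has both a strictly earlier constraint and a strictly earlier variable than the other.
\end{definition}

In particular, each variable and each constraint has at most $\Delta$ occurrences. The coloring is part of the input. This section proves the following tool.

\begin{theorem}\label{thm-gap}
There are constants $\Delta$ and $\gamma>0$ such that it is NP-hard to distinguish satisfiable $\Delta$-monotone 1-in-3 formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.
\end{theorem}

We use three known results.
\begin{description}
\item[(F1) Gap coloring \cite{ALMSS98,Pet94}.] For some $\varepsilon_0>0$ it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.
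\item[(F2) Assignment testers \cite{Din07}.] There are $\rho>0$ and a polynomial-time algorithm that turns a Boolean circuit $\Psi$ into a 3-CNF formula $\Theta$ on the inputs of $\Psi$ and on auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment of $\Theta$. If an input differs from every accepted input in at least $1/12$ of its bits, each of its extensions violates at least a $\rho$ fraction of the clauses. (Write each constraint of the tester in \cite{Din07} as a constant number of clauses.)
\item[(F3) Monotone expanders \cite{BY13}.] There are $\Delta_0$ and $0<\xi\le1$ such that, for every $B$, one can construct in time polynomial in $B$ at most $\Delta_0$ strictly increasing partial maps $\psi$ from $[B]=\{1,\dots,B\}$ to itself with $|\bigcup_\psi\psi(A)|\ge(1+\xi)|A|$ whenever $|A|\le B/2$. (For bounded $B$, the identity and the two unit shifts suffice.)
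\end{description}

The idea is that translations of $\ZZ^m$ preserve the lexicographic order. We therefore encode a coloring in tables that are read only through translations.

\subsection{Two encodings}

Let $([N],E)$ be a graph as in (F1). By adding isolated vertices we may assume that $N$ is large. With logarithms to base 2, put
\[
h=\lceil\log N\rceil,\qquad m=\lceil\log N/\log h\rceil,\qquad r=m(h-1),
\]
and choose a prime $p$ with $8r<p\le16r$. Since $h^m\ge N$, we can fix distinct points
\[
z_1,\dots,z_N\in\{1\}\times\{0,\dots,h-1\}^m\times\{0\}\subset\ZZ^{m+2}.
\]
Number the coordinates $0,\dots,m+1$, and let $u$ be the last unit vector.

Let $\chi(a)=1$ if $a$ is a nonzero square in $\FF_p$, and $\chi(a)=0$ otherwise. A polynomial $\varphi\in\FF_p[t]$ of degree at most $r$ defines the \emph{codeword} $(\chi(\varphi(t)+b))_{0\le t,b<p}$. The \emph{head} of this codeword is the coefficient of $t^r$ in $\varphi$. For a Boolean function $F$ on $\ZZ^{m+2}$ define the word
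\[
W(F,x,i)=\big(F(x+tz_i+bu)\big)_{0\le t,b<p}.
\]

\begin{lemma}\label{lem-outer}
\begin{itemize}
\item[(a)] The codewords of distinct polynomials differ in at least $p^2/3$ positions.
\item[(b)] For every $w\in\FF_p^N$ there is a function $F_w$ such that $W(F_w,x,i)$ is a codeword with head $w_i$, for all $x\in\ZZ^{m+2}$ and $i\in[N]$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $a\ne a'$, the Legendre symbols of $(a+b)(a'+b)$, $b\in\FF_p$, sum to $-1$, and two of them vanish. Hence $(p-1)/2$ of them equal $-1$, and for these $b$ we have $\chi(a+b)\ne\chi(a'+b)$. Distinct polynomials differ in at least $p-r$ points, and $(p-r)(p-1)/2\ge p^2/3$.

(b) Interpolation on $\{0,\dots,h-1\}^m$ gives a polynomial of total degree at most $r$ with any prescribed values. Homogenizing it with coordinate $0$ gives a homogeneous polynomial $f$ of degree $r$ in the coordinates $0,\dots,m$ with $f(z_i)=w_i$. Put $F_w(x)=\chi(f(x)+x_{m+1})$. Then $W(F_w,x,i)$ is the codeword of $\varphi(t)=f(x+tz_i)+x_{m+1}$. By homogeneity its head is $f(z_i)$.
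\end{proof}

For each word $W\in\{0,1\}^{p^2}$ fix a nearest codeword. Let $\col(W)$ be the head of that codeword if it lies in $\{0,1,2\}$, and $0$ otherwise. Let $\Psi$ be a circuit that accepts a pair of words exactly when both are codewords and their heads are distinct elements of $\{0,1,2\}$. It can be built in time polynomial in $p$: decode each row by trying all $p$ values, then interpolate.

If $\col(W)=\col(W')$, then $(W,W')$ differs from every accepted pair $(V,V')$ in at least $1/12$ of its bits. Indeed, we may assume that the head of $V$ is not $\col(W)$. Then $V$ is not the nearest codeword fixed for $W$, so $V$ and $W$ differ in at least $p^2/6$ positions.

Apply (F2) to $\Psi$. The resulting formula $\Theta$ has size at most $(\log N)^a$ for an absolute integer constant $a$. Let $r'=2a+1$ and $m'=\lceil\sqrt{\log N}\,\rceil$. For large $N$ we have $\binom{m'}{r'}\ge(\log N)^a$, so the auxiliary variables $j$ of $\Theta$ can be given distinct $r'$-element sets $Z_j\subseteq[m']$. For a Boolean function $H$ on $\ZZ^{m'}$ put
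\[
\partial_jH(y)=\sum_{S\subseteq Z_j}H(y+\mathbf 1_S)\bmod2 .
\]

\begin{lemma}\label{lem-inner}
For every assignment $v$ to the auxiliary variables there is a function $H_v$ with $\partial_jH_v(y)=v_j$ for all $y$ and $j$.
\end{lemma}
\begin{proof}
Take $H_v(y)=\sum_jv_j\prod_{\nu\in Z_j}y_\nu\bmod 2$. The operator $\partial_j$ takes a difference in each coordinate of $Z_j$. It maps the monomial of $Z_j$ to $1$. Every other monomial misses a coordinate of $Z_j$ and is mapped to $0$.
\end{proof}

\subsection{A system that is read by translations}

Define the boxes
\[
X=[(m+2)ph]^{m+2},\quad X^+=[(m+3)ph]^{m+2},\quad Y=[m']^{m'},\quad Y^+=[m'+1]^{m'}.
\]
Then $|X^+|\le3|X|$ and $|Y^+|\le3|Y|$. All four have size $N^{O(1)}$, because $p\le16h^2$ and $h^m\le Nh$. Moreover $x+tz_i+bu\in X^+$ for $x\in X$ and $0\le t,b<p$, and $y+\mathbf 1_S\in Y^+$ for $y\in Y$.

The variables of the system $\Sigma$ are the entries of two tables, $F$ on $X^+\times Y$ and $H$ on $E\times X\times Y^+$. There is one constraint for every tuple $(\kappa,e,x,y)$, where $\kappa$ is a clause of $\Theta$, $e=\{i,i'\}\in E$ with $i<i'$, $x\in X$ and $y\in Y$. It requires $\kappa$ to hold when the input of $\Psi$ is
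\[
\big(W(F(\cdot,y),x,i),\;W(F(\cdot,y),x,i')\big)
\]
and each auxiliary variable $j$ has the value $\partial_jH(e,x,\cdot)(y)$. We add dummy reads of $F(x,y)$ and $H(e,x,y)$ so that each constraint reads exactly $q=3\cdot2^{r'}$ entries of each table. Constraints and entries are ordered lexicographically.

\begin{lemma}\label{lem-sigma}
\begin{itemize}
\item[(a)] If the graph is 3-colorable, $\Sigma$ is satisfiable. In the other case of (F1), every assignment violates at least an $\varepsilon_0\rho$ fraction of the constraints.
\item[(b)] For each table, the list of constraints splits into consecutive blocks, each at least a third as large as the table. Within a block, the entry read at any fixed one of the $q$ positions is strictly increasing.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Given a proper coloring $w$, put $F(\cdot,y)=F_w$ for all $y$. For each $(e,x)$ the two words form an accepted input, which does not depend on $y$. Extend it by auxiliary values $v$ that satisfy $\Theta$, and put $H(e,x,\cdot)=H_v$. All constraints hold.

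Now take arbitrary tables and fix $(x,y)$. The map $i\mapsto\col(W(F(\cdot,y),x,i))$ is a 3-coloring, so at least an $\varepsilon_0$ fraction of the edges is monochromatic. For each such edge $e$, the constraints $(\kappa,e,x,y)$ evaluate the clauses of $\Theta$ on one assignment, whose input part is $1/12$-far from all accepted inputs. At least a $\rho$ fraction of them fails. Average over $(x,y)$.

(b) For $F$, fix $(\kappa,e)$ in a block. The entry read is $(x+s,y)$, with $s$ constant on the block. For $H$, fix $\kappa$ in a block. The entry read is $(e,x,y+s')$, with $s'$ constant on the block. The block sizes are $|X||Y|$ and $|E||X||Y|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-gap}}

Let $\Sigma$ have $L$ constraints. For each table, number the pairs (position, block) lexicographically by $b\in[B]$. Replace every entry $\tau$ by $B$ copies $(b,\tau)$, and order all copies by table, then by $b$, then by $\tau$. A constraint that read $\tau$ now reads the copy given by that position and its own block. By Lemma~\ref{lem-sigma}(b), there are at most $6qL$ copies and each is read at most once. Also, each of the $2q$ positions is a strictly increasing map from constraints to copies.

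For each table, each map $\psi$ on $[B]$ from (F3), each $b$ in its domain and each $\tau$, append a constraint stating that the copies $(b,\tau)$ and $(\psi(b),\tau)$ are equal. Order these constraints by table, $\psi$, $b$, $\tau$. For a fixed table and $\psi$, both sides are strictly increasing. The new system is therefore $(2q+4\Delta_0)$-monotone. It has at most $(1+6q\Delta_0)L$ constraints and is satisfiable if $\Sigma$ is.

Suppose we are in the second case of (F1), and consider any assignment to the copies. Give each entry the majority value of its copies, and let $n^*$ be the total number of dissenting copies. By (F3), at least $\xi n^*$ equalities fail. By Lemma~\ref{lem-sigma}(a), at least $\varepsilon_0\rho L-n^*$ of the other constraints fail. In total at least $\xi\varepsilon_0\rho L$ constraints fail, which is a constant fraction.

Finally, write each constraint as a 3-CNF formula of constant size with private variables. Replace each disjunction $\ell_1\vee\ell_2\vee\ell_3$ by the 1-in-3 clauses
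\[
(\neg\ell_1,y_1,y_2),\qquad(\ell_2,y_2,y_3),\qquad(\neg\ell_3,y_3,y_4)
\]
with four more private variables. These clauses can be satisfied exactly when the disjunction holds. So satisfiability is preserved and the gap shrinks by a constant factor.

Order the clauses by their parent constraint. Put the private variables after the old ones, also ordered by parent. Color an occurrence by a pair. The first entry is its position among the clauses of its parent. The second entry is the color of the old occurrence that it comes from, or a special symbol if its variable is private. This uses a constant number of colors, and every color class is increasing. \qed

\section{Inapproximability for the time constraint condition}\label{sec-hard}

\subsection{Switching systems}

Two pairs $(s,s')$ and $(t,t')$ of integers \emph{cross} if $s<t<s'<t'$ or $t<s<t'<s'$.

\begin{definition}
A \emph{switching system} has \emph{sites} $1,\dots,T$, and links, switches and sinks. A \emph{link} or a \emph{switch} is a pair $(s,s')$ of sites with $s<s'$, called its ends. Links may be repeated. A \emph{sink} is located at one site. Switches and sinks are called \emph{units}, and each unit has capacity $1$ or $2$. We require:
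\begin{itemize}
\item[(S1)] no two links cross, and no two switches of equal capacity cross;
\item[(S2)] every site is an end of a link, and an end of a switch has no other switch and no sink;
\item[(S3)] the total capacity of the units equals the number $P$ of links.
\end{itemize}
A \emph{configuration} places each switch at one of its ends and assigns some of the links to units. A link may only be assigned to a unit located at one of its ends, and capacities must be respected. The \emph{deficiency} is the number of unassigned links.
\end{definition}

\begin{lemma}\label{lem-switch}
For some constant $\gamma_1>0$, it is NP-hard to distinguish switching systems that have a configuration of deficiency $0$ from those in which every configuration has deficiency at least $\gamma_1P$.
\end{lemma}

\begin{proof}
Let $\Phi$ be a formula as in Theorem~\ref{thm-gap}, with $\mu$ clauses and no unused variable. From left to right, the system consists of variable gadgets, a first output block, $4\Delta$ routing stages, and clause sites. Truth values travel along \emph{wires}, which alternate between links and switches. Wires are paired into \emph{cables}.

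\emph{Variable gadgets.} The gadgets occupy disjoint intervals, in the reverse order of the variables. For a variable with $o$ occurrences, let $g=2o-1$ and take sites
\[
L_1<L_2<\dots<L_g<R_g<\dots<R_2<R_1 .
\]
Add switches $(L_j,R_j)$ of capacity $2$ for $j\le g$, and links $(L_{j+1},R_j)$ for $j<g$. Immediately after each of these sites insert new sites, called \emph{taps}: two after $L_1$, two after $R_g$, and one after each other site. Link each tap to the site after which it was inserted. Now every $L_j$ and every $R_j$ has exactly two links.

Each link to a tap starts a wire. The $2o$ wires starting at the sites $L_j$ \emph{represent} the variable, and the $2o$ wires starting at the sites $R_j$ represent its negation. Pair consecutive wires into cables. Give each occurrence one cable of each sign.

The first output block has one site for each tap, in the reverse order of the taps. A switch of capacity $1$ joins each tap to its site. In this block the cables are thus sorted by variable.

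\emph{Routing stages.} A stage has an input block followed by an output block. The input block lists the wires in the reverse order of the preceding output block, and each wire has one link between these two blocks. Within the stage, each cable is either light or heavy. A \emph{light} cable has two adjacent sites in each block, joined by two nested switches of capacity $1$. A \emph{heavy} cable has one site in each block, shared by both its wires, and one switch of capacity $2$ joining these sites.

In the output block the light cables appear in the reverse of their input order, and so do the heavy cables. The two kinds may be interleaved in any way. Consequently, from one output block to the next, a stage can perform any reordering of the cables that preserves the relative order within each of two classes.

\emph{Clause sites.} A clause $C$ has a site $C$ with one sink of capacity $2$, and a site $\bar C$ with two sinks of capacity $2$. For an occurrence of a literal in $C$, the cable representing that literal is destined for $C$. The other cable of the occurrence is destined for $\bar C$. The \emph{target order} sorts the cables by clause, and within a clause by destination.

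Color a cable by its sign and the color of its occurrence. On each of these $2\Delta$ color classes, the order in the first output block agrees with the target order. One stage can move a color class to the end of the list. So $2\Delta$ stages sort the first order stably by color. The same procedure applied to the target order gives the same list. Running that procedure backwards in $2\Delta$ further stages, we reach the target order. Place the clause sites in the reverse of this order, and link each wire from the last output block to its destination.

\emph{The requirements.} In a gadget, the links $(L_{j+1},R_j)$ are nested and the links to taps cross no link. The links between two consecutive blocks are nested, and so are the links to the clause sites. The switches of capacity $2$ in a gadget are nested, as are all switches at taps and the switches of equal capacity in a stage. Different families of the same kind occupy disjoint intervals. This gives (S1), and (S2) is clear.

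For (S3), consider a variable with $o$ occurrences. Its gadget switches have total capacity $4o-2$, and there are $2o-2$ links $(L_{j+1},R_j)$. Each of its $2o$ cables has two more links than it has units of switch capacity. So links exceed capacity by $(2o-2)+4o-(4o-2)=2o$. The sum over all variables is $6\mu$, which is the total capacity of the sinks. Also $P\le(48\Delta+30)\mu$, since there are $12\mu$ wires with $4\Delta+2$ links each and at most $6\mu$ other links.

\emph{Completeness.} Take a satisfying assignment. Place the gadget switches of a true variable at the sites $R_j$, and those of a false variable at the sites $L_j$. Place the switches of a cable at their left ends if it represents a true literal, and at their right ends otherwise. Let every switch take all links at its site. What remains are the last links of the cables that represent true literals. There are two of them at each site $C$ and four at each site $\bar C$, and the sinks take them.

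\emph{Soundness.} Consider a configuration of deficiency $n^*$. Call an unassigned link, or a unit that is not full, a \emph{defect}. By (S3) there are at most $2n^*$ defects. Call a variable \emph{clean} if its gadget and its wires contain no defect.

At either end of a switch, the number of links equals its capacity. So a full switch takes all links at its site. For a clean variable, the link $(L_{j+1},R_j)$ is taken exactly once, which forces the switches $j$ and $j+1$ to be on the same side. Set the variable true if its gadget switches are at the sites $R_j$, and false otherwise. Set the other variables arbitrarily.

Call a link \emph{forward} if it is assigned at its right end. The first link of a wire of a clean variable is forward exactly when the wire represents a true literal. A switch on the wire takes either all its incoming links or all its outgoing links. In the first case the incoming and outgoing links are all forward, and in the second case none of them is. So the last link is forward exactly when the literal is true.

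If the variables of $C$ are clean and the sink at $C$ is full, exactly two links are forward at $C$. Then exactly one literal of $C$ is true. A defect spoils this argument for at most $\Delta$ clauses. Hence at most $2\Delta n^*$ clauses are violated, and in the second case of Theorem~\ref{thm-gap} we get $n^*\ge\gamma\mu/(2\Delta)=\Omega(P)$.
\end{proof}

\subsection{Placing a switching system on the road}

Given a switching system, write $|e|=s'-s$ for a link or switch $e=(s,s')$. Let $\ell(s)$ be the largest value of $|e|$ over the links with an end at $s$. We create the trips in Table~\ref{tab-trips}. Trips of positive capacity are called \emph{providers}, and the others are called \emph{riders}. The \emph{height} of a trip will be its distance from $D$, up to a common additive constant.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|c|}\hline
Object & Trips & Capacity & Window & Height\\ \hline
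link $e=(s,s')$ & one link rider & $0$ & $[2s,2s']$ & $2T+|e|$\\ \hline
sink at $s$, capacity $\nu$ & one sink provider & $\nu$ & $\{2s\}$ & $2T+\ell(s)$\\ \hline
switch $e=(s,s')$, capacity $\nu$ & one main provider & $\nu$ & $[2s+1,2s'+1]$ & $\nu T-|e|$\\
\quad and for each end $t$ of $e$ & one relay provider & $\nu$ & $[2t,2t+1]$ & $2T+\ell(t)$\\
 & $\nu$ port riders & $0$ & $\{2t+1\}$ & $\nu T-|e|$\\ \hline
\end{tabular}
\caption{The trips built from a switching system.}\label{tab-trips}
\end{table}

By (S3), the total capacity of the providers equals the number $P'$ of riders, and $P'\le3P$. A \emph{seating} chooses for each provider a time in its window and assigns riders to providers within their capacities. The window of a rider must contain the time of its provider, and its height must not exceed that of its provider.

\begin{lemma}\label{lem-who}
In every seating:
\begin{itemize}
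\item[(a)] a sink provider or relay provider at site $s$ carries only port riders of $s$ and riders of links with an end at $s$;
\item[(b)] a main provider carries only port riders, all of one site. If that site is not an end of its own switch, the provider carries just one rider and has an empty seat.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Any other rider whose window meets $[2s,2s+1]$ belongs to a link $(t,t')$ with $t<s<t'$. By (S1), every link with an end at $s$ lies inside $[t,t']$ and is strictly shorter. So $t'-t>\ell(s)$, and the rider is too high.

(b) Link riders are higher than all main providers, and port riders of different sites have disjoint windows. Suppose the main provider of $e$ carries a port rider of a switch $e'\ne e$. By (S2), $e'$ has an end strictly between the ends of $e$. If the two capacities were equal, (S1) would give $|e'|<|e|$, and the rider would be too high. The rider would also be too high if $e$ had capacity $1$ and $e'$ had capacity $2$. So $e$ has capacity $2$ and $e'$ has capacity $1$, and the site has only one port rider.
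\end{proof}

\begin{lemma}\label{lem-seat}
A configuration of deficiency $0$ yields a seating of all riders. A seating that leaves $n^*$ riders unseated yields a configuration of deficiency at most $2n^*$.
\end{lemma}
\begin{proof}
Suppose a switch is placed at its end $t$, and let $t'$ be its other end. Its main provider takes the port riders of $t$. The relay provider at $t$ takes, at time $2t$, the riders of the links assigned to the switch. The relay provider at $t'$ takes the port riders of $t'$. Each sink provider takes the riders of the links assigned to its sink. This proves the first statement.

Now take a seating with $n^*$ unseated riders. It has exactly $n^*$ empty seats. For each switch choose an end $t$ such that its main provider carries no port rider of the other end $t'$. This is possible by Lemma~\ref{lem-who}(b). Place the switch at $t$ and assign to it the links whose riders are with the relay provider at $t$. Assign to each sink the links whose riders are with its provider. By Lemma~\ref{lem-who}(a) this is a configuration.

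A link is unassigned only if its rider is unseated or is with the relay provider at an unchosen end $t'$. The capacity of that provider equals the number of port riders of $t'$. So the number of link riders it carries is at most the number of port riders of $t'$ that it does not carry. Each such port rider is either unseated or with the main provider of another switch. By Lemma~\ref{lem-who}(b), each rider of the latter kind accounts for a different empty seat. The deficiency is therefore at most the number of unseated riders plus the number of empty seats.
\end{proof}

\subsection{Inapproximability results}

\begin{theorem}\label{thm-main}
There is an absolute constant $c>0$ such that the following hold on a single road under Conditions (1)--(4), both for the number of drivers and for the total distance.
\begin{itemize}
\item[(a)] For every fixed $K\ge2$, approximation within $1+cK$ is NP-hard, even if all capacities lie in $\{0,\lfloor K/2\rfloor,2\lfloor K/2\rfloor\}$.
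\item[(b)] For all fixed $0\le k\le K$ with $c\frac{K+1}{k+1}>1$, approximation within $c\frac{K+1}{k+1}$ is NP-hard, even if all capacities lie in $[k,K]$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\gamma_2=\min\{1,\gamma_1/6\}$ and $c=\gamma_2/13$. By Lemmas~\ref{lem-switch} and~\ref{lem-seat}, it is NP-hard to distinguish the \emph{yes case}, in which all $P'$ riders can be seated, from the \emph{no case}, in which every seating leaves at least $\gamma_2P'$ riders unseated. Let $Q\le P'$ be the number of providers.

Let $\lambda=\lfloor K/2\rfloor$. Multiply the capacity of each provider by $\lambda$, and replace each rider by $\lambda$ copies. Give the riders capacity $0$ in part (a) and capacity $k$ in part (b). In part (b) we have $K+1>13(k+1)$, so $k\le\lambda$ and all capacities lie in $[k,K]$.

Let $\theta=\gamma_2/12$ and $x_0=\lceil3T/\theta\rceil$. A trip of height $y$ and window $[a,b]$ gets
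\[
x_i=x_0+y,\quad \alpha_i=a+x_0+3T-x_i,\quad\beta_i=b+x_0+3T,\quad d_i=0,\quad\delta_i=n_i .
\]
This shifts all windows by the same amount. All numbers are polynomially bounded non-negative integers, and Conditions (1)--(4) hold. By Lemma~\ref{lem-road}, the yes case has a solution with $Q$ drivers.

Consider any solution in the no case. Give each provider who drives the arrival time of its car, and each other provider any time in its window. For these fixed times, the largest number of riders that the providers can carry is the value of a maximum flow. Replication multiplies all capacities of the flow network by $\lambda$, and hence its value. By integrality of flows, the value before replication is at most $(1-\gamma_2)P'$. So the number $U$ of riders outside the cars of providers satisfies
\[
U\ge\gamma_2\lambda P'\ge\gamma_2\lambda Q .
\]

(a) These $U$ riders drive alone. Suppose $z$ providers travel as passengers. They remove at least $z$ of the $\lambda P'$ seats and occupy $z$ more, so $U\ge2z$. As $\lambda\ge K/3$, the number of drivers is
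\[
Q-z+U\ge Q+U/2\ge(1+\gamma_2K/6)\,Q .
\]

(b) These $U$ riders are in cars with at most $k+1$ members. As $\lambda\ge(K+1)/4$, the number of drivers is at least $\frac{\gamma_2}{4}\cdot\frac{K+1}{k+1}\,Q$.

Every route has length between $x_0$ and $(1+\theta)x_0$. For the total distance the two gaps therefore shrink by a factor of at most $1+\theta$. They remain at least $1+\gamma_2K/12$ and $\frac{\gamma_2}{8}\cdot\frac{K+1}{k+1}$, which exceed the claimed ratios.
\end{proof}

\section{Approximation algorithms for a single road}\label{sec-road}

We now match Theorem~\ref{thm-main}(b) up to a constant factor. Call a set of at most $k+1$ trips whose windows have a common point a \emph{batch}. A smallest partition into batches is found by a known greedy rule for interval graphs \cite{BJ95,FJQS08}. Let $b$ be the smallest right endpoint of a remaining window. Among the remaining windows that contain $b$, take the $k+1$ with the smallest right endpoints, or all of them if there are fewer. Remove this batch and repeat.

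\begin{lemma}\label{lem-batch}
The greedy rule uses the smallest possible number of batches.
\end{lemma}
\begin{proof}
Let $J$ be the first batch, and let $i\in J$ have right endpoint $b$. Let $J^*$ be the batch of $i$ in an optimal partition. All windows of $J^*$ contain $b$. Suppose $j\in J\setminus J^*$. If $J^*$ is not full, move $j$ into it. Otherwise there is $j'\in J^*\setminus J$, and its right endpoint is at least that of $j$. The batch of $j$ has a common point $t\ge b$, and $t$ lies in the window of $j'$. So $j$ and $j'$ can be exchanged. Repeating this gives $J\subseteq J^*$, and then $J=J^*$ by the choice of $J$. The lemma follows by induction.
\end{proof}

\begin{theorem}\label{thm-road}
On a single road under Conditions (1)--(4), with all capacities in $[k,K]$, let $\varrho=\lceil\frac{K+1}{k+1}\rceil$. In polynomial time, the number of drivers can be approximated within $\varrho$ and the total distance within $4\varrho$. In particular, the number of drivers can be minimized exactly when all capacities are equal.
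\end{theorem}
\begin{proof}
By Lemma~\ref{lem-road}, a batch can be served by its member farthest from $D$. Each car of an optimal solution splits into at most $\varrho$ batches. So Lemma~\ref{lem-batch} gives the first claim.

For the distance, trips with $x_i=0$ drive alone. For each integer $j$, apply the greedy rule separately to the trips with $2^{j-1}<x_i\le2^j$. Let $N_j$ be the number of drivers with $x_i>2^{j-1}$ in an optimal solution. Their cars contain all trips of class $j$, so this class receives at most $\varrho N_j$ cars. The total distance is at most $\varrho\sum_j2^jN_j$. An optimal driver $i$ contributes $\sum_{j:\,2^j<2x_i}2^j\le4x_i$ to the last sum.
\end{proof}

\section{An approximation scheme for trees with a common time window}\label{sec-tree}

In this section $G$ is a tree rooted at $D$, and Condition (5) holds with times $\alpha,\beta$. The detour and stop limits are arbitrary. We may assume $\delta_i\le K\le l$ and $0<\varepsilon\le1$.

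\subsection{The algorithm}

For a set $J$ of trips, let $\omega(J)$ be the total length of the union of the paths from their sources to $D$. For $i\in J$, a shortest walk from $s_i$ through all these sources to $D$ has length $2\omega(J)-x_i$. Hence $i$ can serve $J$ on a route of length at most $\Lambda$ if and only if, coordinatewise,
\begin{equation}\label{eq-feas}
\big(|J|,\ |\{s_j:j\in J\}|,\ 2\omega(J)\big)\ \le\ \mathbf b(i,\Lambda):=\big(n_i+1,\ \delta_i+1,\ x_i+\min\{x_i+d_i,\beta-\alpha,\Lambda\}\big).
\end{equation}

\paragraph{Labels.} Each car will have a \emph{label} $\Lambda$, which bounds the length of its route, and each label has a \emph{price} $\pi(\Lambda)$. For the number of drivers there is one label, $\infty$, with price $1$. For the distance, let $x_{\max}=\max_ix_i$, which we may assume to be positive. The labels are the numbers $(1+\varepsilon)^j\varepsilon x_{\max}/l$ for $j\ge0$, up to the first one that exceeds $2(K+1)x_{\max}$, and $\pi(\Lambda)=\Lambda$.

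Give each car of an optimal solution the smallest label that bounds the length of its route. Since the optimal distance is at least $x_{\max}$, for both objectives the sum $\Pi$ of the prices of these cars is at most $(1+2\varepsilon)\OPT$.

\paragraph{A binary tree.} Attach to each source vertex a new child, and attach to that child one leaf for each trip with this source. The new edges have length zero, and we identify trips with their leaves. Give each vertex $v$ a vector $\mathbf w(v)$. Its first coordinate indicates whether $v$ is a trip. Its second indicates whether $v$ is one of the new children of source vertices. Its third is twice the length of the edge above $v$.

By inserting vertices with vector $\mathbf 0$, arrange that each vertex has at most two children. Let $\anc(A)$ be the set of ancestors of the vertices in $A$, including $A$ itself. The left side of \eqref{eq-feas} is then $\mathbf w(\anc(J))$, where $\mathbf w$ of a set means the sum over the set.

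A \emph{cluster} is a connected set $C$ of vertices. Its \emph{holes} are the vertices outside $C$ whose parents are in $C$. Starting with the whole tree, we split clusters in two by deleting an edge, until only single vertices remain.
\begin{itemize}
\item A cluster with at most two holes is split into parts of size at most $3|C|/4$. This is possible since degrees are at most three. Each part has at most three holes.
\item A cluster with three holes is split above a lowest vertex that has at least two holes below it. This vertex has exactly two holes below it, so each part has two holes.
\end{itemize}
The decomposition has $h=O(\log M)$ levels. Put $\eta=\varepsilon/(h(K+1)^2)$.

\paragraph{Pieces.} A \emph{piece} of a cluster $C$ consists of a label $\Lambda$, a set $H$ of holes of $C$, and a nonempty set $J\subseteq C$ of at most $K+1$ trips, each with $x_j\le\Lambda$. At most one trip of $J$ is marked as the driver. The set $H$ records the holes below which the car is to have further members. The \emph{load} of the piece is
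\[
\mathbf w\big(C\cap\anc(J\cup H)\big),\qquad\text{minus $\mathbf b(i,\Lambda)$ if $i\in J$ is marked.}
\]
The \emph{value} of the piece is the third coordinate of its load. Its \emph{type} consists of $\Lambda$, $H$, $|J|$, whether a trip is marked, and the first two coordinates of the load. There are $O(K^3)$ types for each label. An \emph{empty piece} is defined in the same way with $J=\emptyset$.

Let $C$ be split into an upper part $C'$ and a lower part $C''$ with top vertex $z$. Consider a piece $(\Lambda,H',J')$ of $C'$ and a piece $(\Lambda,H'',J'')$ of $C''$ with the same label, one of which may be empty. They are \emph{compatible} if together they have at most $K+1$ trips and at most one mark, and
\[
z\in H'\iff J''\cup H''\ne\emptyset .
\]
Their \emph{join} is the piece $(\Lambda,(H'\setminus\{z\})\cup H'',J'\cup J'')$ of $C$. By the displayed equivalence, its load is the sum of the two loads. Compatibility and the type of the join depend only on the two types.

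\paragraph{States.} A \emph{state} of $C$ is a family of pieces with disjoint trip sets. Each piece has a \emph{bound} that is at least its value. The other trips in $C$ have been \emph{discarded}, and the state has a \emph{penalty}. Discarding a piece adds $|J|\pi(\Lambda)$ to the penalty. The \emph{profile} of a state is the multiset of the pairs (type, bound) of its pieces.

For a single trip, the states consist of one piece, with any admissible label and marking, with bound equal to value and with penalty $0$. Any other single vertex has only the empty state. The states of a larger cluster arise from a state of each part, whose penalties are added, in two steps.
\begin{enumerate}
\item \emph{Join.} Discard any pieces. Join each remaining piece with a compatible piece of the other state, or with a compatible empty piece. Bounds are added, where the bound of an empty piece is its value.
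\item \emph{Round.} For each type, let $\mu$ be the number of pieces of that type and $g=\lfloor\eta\mu\rfloor$. If $g\ge1$, sort these pieces by non-increasing bound and discard the first $g$. Divide the rest into consecutive groups of $g$, the last possibly smaller, and raise each bound to the largest in its group.
\end{enumerate}
The algorithm processes the clusters from the bottom up. It tries all joins, without distinguishing pieces of equal type and bound, and keeps for each resulting profile one state of least penalty.

A state of the whole tree is \emph{complete} if each of its pieces has a mark, a non-positive bound, and non-positive first two load coordinates. By \eqref{eq-feas}, its pieces are then feasible cars. If the discarded trips drive alone, we obtain a solution whose cost is at most the penalty plus the prices of the pieces. The algorithm returns the complete state that minimizes this sum.

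\subsection{Analysis}

\begin{lemma}\label{lem-time}
The algorithm runs in time $M^{\mathrm{poly}(K,\log M,1/\varepsilon)}$.
\end{lemma}
\begin{proof}
After rounding, each type has at most $2/\eta$ distinct bounds. A profile therefore has at most $q=\mathrm{poly}(K,\log M,1/\varepsilon)$ distinct pairs, each with multiplicity at most $l$. By induction, every bound is the value of some piece of the same cluster and type. So for each type there are $M^{O(K)}$ possible bounds, and there are $M^{O(Kq)}$ profiles. For two given profiles, a join is described by $O(q^2)$ integers between $0$ and $l$.
\end{proof}

\begin{lemma}\label{lem-cost}
The returned solution costs at most $(1+\varepsilon)\Pi$.
\end{lemma}
\begin{proof}
Fix the labeled optimal solution. Each of its cars \emph{induces} a piece of a cluster $C$, which is empty if the car has no trip in $C$. This piece consists of the label of the car, the holes below which the car has a trip, and the trips of the car in $C$, with the driver marked if present. The piece induced in $C$ is the join of those induced in its two parts.

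From the bottom up, we construct for each cluster $C$ a state obtainable by the two steps, and a set of optimal cars called \emph{lost}. We maintain a bijection between the pieces of the state and the cars that meet $C$ and are not lost in $C$. Each piece has the same type as the piece induced by its car, and its bound is at most the value of that induced piece.

For a single trip, take the induced piece. For a larger cluster, a car that is lost in either part is lost in $C$, and we discard any piece that is still paired with it. Join the other pieces as their cars dictate. The invariant holds after this step.

In the rounding of one type, pair the piece in position $\nu>g$ with the car that was paired with position $\nu-g$. The new bound in position $\nu$ is at most the old bound in position $\nu-g$, so the invariant is kept. The cars that were paired with the last $g$ positions become lost.

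The number of cars of label $\Lambda$ that become lost in the rounding at $C$ is at most $\eta$ times the number of optimal cars of that label that meet $C$. A car meets at most $K+1$ clusters of one level. So the lost cars have total price at most $\eta h(K+1)\Pi$.

The state of the whole tree is complete, by the invariant and \eqref{eq-feas}. Its pieces have total price at most $\Pi$. Every trip started with the label of its optimal car, and the bijection preserves labels and sizes. So for each label, the number of discarded trips equals the number of trips in lost cars. The penalty is thus at most $\eta h(K+1)^2\Pi=\varepsilon\Pi$.

The profile produced by the two steps, and the penalty that they add, depend only on the two given profiles and on the description of the join. By induction, the algorithm stores for each cluster a state with the profile constructed above and with no larger penalty.
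\end{proof}

Since $\Pi\le(1+2\varepsilon)\OPT$, rescaling $\varepsilon$ gives the following theorem.

\begin{theorem}\label{thm-tree}
Let the road network be a tree, let all trips have a common destination, and let Condition (5) hold. For arbitrary detour and stop limits, the number of drivers and the total distance can each be approximated within $1+\varepsilon$ in time $M^{\mathrm{poly}(K,\log M,1/\varepsilon)}$.
\end{theorem}

\begin{corollary}\label{cor-dich}
Fix $K\ge2$ and one of the two objectives. Consider tree networks with a common destination, and impose any subset of Conditions (2)--(5). If the subset contains Condition (5), the problem has a quasi-polynomial time approximation scheme. Otherwise it is approximable within $K+1$ and NP-hard to approximate within $1+cK$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm-tree} and~\ref{thm-main}(a). For the ratio $K+1$, let everybody drive. A car has at most $K+1$ members, and its route is at least as long as the distance of each member from $D$.
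\end{proof}

\section{Conclusion}\label{sec-con}

On trees with a common destination and bounded capacities, stop limits and detours still allow a quasi-polynomial time approximation scheme. Individual time windows force a ratio of order $K$ unless $\mathrm P=\mathrm{NP}$, even on a single road.

Several questions remain. We do not know the best constant in Theorem~\ref{thm-main}, or whether the scheme of Theorem~\ref{thm-tree} can be made polynomial for fixed $K$. Our hard instances use two positive capacities besides zero, and the case in which every capacity is $0$ or $K$ is open. We have also kept a common destination throughout, so the corresponding classification without Condition (1) is still to be found.

\end{document}
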